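\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{parskip}
\usepackage{natbib}

\theoremstyle{definition}
\newtheorem{lem}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{pf}{Proof}[section]
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\CM}{\widetilde{\varphi}_{\mathcal{CM}}}
\newcommand{\HM}{\widetilde{\varphi}_{\mathcal{HM}}}

\title{\bf A Short Proof of the Validity, Smoothness and Decay\\ of Hybrid Covariance Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent A covariance model is most useful when its smoothness and its decay can be chosen separately. Alegr\'ia, Ram\'irez and Porcu showed that their hybrid Cauchy-Mat\'ern class is valid in every dimension, that one parameter fixes its mean square differentiability, and that another fixes its polynomial tail. We give a simpler proof, for the whole parameter range. Both components of the model are read directly as truncated gamma integrals, and one plane wave with a random frequency then gives both validity and the exact order of differentiability. The covariance function is never differentiated, no Bessel asymptotics are needed, and the only special function identity quoted is the standard integral for $K_\nu$. We also treat the companion Hole-Effect-Mat\'ern class. Its stated validity condition is sufficient but not necessary, and we find the exact condition in a range that covers the parsimonious model. A constant in its lower bound is corrected as well.

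\medskip
\noindent\emph{Keywords:} Gaussian scale mixtures; Hole effect; Incomplete gamma function; Long memory; Mean square differentiability.
\end{abstract}

\section{Introduction}

Covariance functions describe spatial dependence in geostatistics \citep{chiles,stein} and serve as kernels in machine learning \citep{rw}. Their shape near the origin governs the smoothness of a random field, while their tail governs its memory.

The classical families control only one of these features. The Mat\'ern class reaches every finite order of mean square differentiability, but always decays exponentially \citep{stein}. The Cauchy class and its generalization have polynomial tails, but offer no intermediate orders of differentiability \citep{gs}. \citet{mabhadra} obtained both features by mixing Mat\'ern models over their scale. Negative correlations, or hole effects, have been produced from differences of covariance functions \citep{cma,posa,ae} and from extensions of the Mat\'ern and Wendland classes \citep{ebp}.

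\citet{arp}, hereafter ARP, proposed to join truncated pieces of two Gaussian scale mixtures. Their main result (Propositions 3.1 and 3.2 there) establishes the validity, the order of differentiability and the tail of the resulting hybrid Cauchy-Mat\'ern class. Their proof evaluates the mixtures with the help of an identity from \citet{aep}. It obtains smoothness from the higher derivatives of the covariance at the origin, and the tail from the exponential decay of the Mat\'ern function. We know of no other proof of the full statement. The closest later result is Theorem 2 of \citet{pma}, which describes the tails of general Gaussian scale mixtures and gives a sufficient moment condition for their differentiability.

This paper proves the result of ARP with fewer steps and fewer outside facts. We keep their underlying idea, a Gaussian scale mixture whose moments decide smoothness, but we read the mixture off the definition of the model and realize it by a single plane wave. That device is classical. It underlies spectral simulation \citep{shinozuka,el} and random Fourier features \citep{rr,lwg}, and the passage from a field to complex exponentials is the usual spectral approach to differentiability \citep[Chapter 2]{stein}. Our contribution is the shorter route, not the device, and we prove what we use of it.

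Section \ref{sec:back} fixes definitions. Section \ref{sec:main} contains the proof of the main result, which is complete at the end of Section \ref{sec:cm}, and then turns to the Hole-Effect-Mat\'ern class. Two assertions of ARP about that second class need correction, as the examples in Section \ref{sec:ex} show. Section \ref{sec:end} concludes. All references to ARP concern the arXiv version of January 2023; we have not examined the later journal version.

\section{Background}
\label{sec:back}

A function $\varphi:[0,\infty)\to\R$ is positive definite, or valid, in $\R^d$ when
$\sum_{j,k=1}^n a_ja_k\varphi(\|\bs_j-\bs_k\|)\ge0$ for all finite families of points $\bs_j\in\R^d$ and real numbers $a_j$. There is then a centered Gaussian field $Z$ with $\mathrm{cov}[Z(\bs),Z(\bs')]=\varphi(\|\bs-\bs'\|)$. For an integer $\kappa\ge0$, the field is $\kappa$-times mean square differentiable when all its iterated partial derivatives of order at most $\kappa$ exist as $L^2$ limits of difference quotients.

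For $a>0$ and $b,c\ge0$, the lower incomplete gamma function and the generalized incomplete gamma function \citep{cz} are
\[
\gamma(a,b)=\int_0^b t^{a-1}e^{-t}\,\dd t,
\qquad
\Gamma(a;b;c)=\int_b^\infty t^{a-1}e^{-t-c/t}\,\dd t .
\]
The hybrid classes are built from the next two models, in which $\alpha,\nu>0$.

\begin{example}[Mat\'ern]
With $K_\nu$ the modified Bessel function of the second kind,
\begin{equation}
\label{matern}
\varphi_{\mathcal M}(h;\alpha,\nu)=\frac{2^{1-\nu}}{\Gamma(\nu)}\Big(\frac h\alpha\Big)^{\nu}K_\nu\Big(\frac h\alpha\Big)
=\frac1{\Gamma(\nu)}\,\Gamma\Big(\nu;0;\frac{h^2}{4\alpha^2}\Big),
\end{equation}
with value $1$ at $h=0$. The second equality is the standard representation
$2(z/2)^\nu K_\nu(z)=\int_0^\infty t^{\nu-1}e^{-t-z^2/(4t)}\dd t$, $z>0$ \citep[formula 3.471.9]{gr}, which may be taken as the definition of $K_\nu$.
\end{example}

\begin{example}[Cauchy]
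This model is $\varphi_{\mathcal C}(h;\alpha,\nu)=(1+h^2/\alpha)^{-\nu/2}$. Following ARP, a tail of order $h^{-\nu}$ with $0<\nu<2$ is assigned the Hurst parameter $1-\nu/2$.
\end{example}

\section{Hybrid Classes Through Plane Waves}
\label{sec:main}

\subsection{General Argument}

The following classical facts about Gaussian scale mixtures both come from one identity.

\begin{lem}
\label{wave}
Let $G$ be a finite positive measure on $(0,\infty)$ and let $\varphi(h)=\int e^{-uh^2}G(\dd u)$. Then $\varphi$ is positive definite in $\R^d$ for every $d$. A centered field $Z$ with covariance $\varphi$ is $\kappa$-times mean square differentiable if and only if $\int u^\kappa G(\dd u)<\infty$.
\end{lem}

\begin{pf}
Let $\mathcal N$ be the standard Gaussian law on $\R^d$. Put $\mathbf V(u,\mathbf w)=\sqrt{2u}\,\mathbf w$, and consider the plane wave $Y(\bs)=\exp(\ii\mathbf V^\top\bs)$ as an element of $L^2=L^2(G\otimes\mathcal N)$. The Gaussian characteristic function gives $\langle Y(\bs),Y(\bs')\rangle=\varphi(\|\bs-\bs'\|)$. Hence
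\begin{equation}
\label{gram}
\sum_{j,k}a_ja_k\varphi(\|\bs_j-\bs_k\|)=\Big\|\sum_j a_jY(\bs_j)\Big\|_{L^2}^2\ge0,
\end{equation}
which proves validity. The left side of (\ref{gram}) is also the variance of $\sum_j a_jZ(\bs_j)$. Thus $Z(\bs)\mapsto Y(\bs)$ extends to a linear isometry between the closed real spans, and a mean square derivative of $Z$ exists exactly when the corresponding $L^2$ derivative of $Y$ does.

For $A\in L^2$, the difference quotients of $\bs\mapsto AY(\bs)$ in the $j$th coordinate converge pointwise to $\ii V_jAY(\bs)$ and are bounded in modulus by $|V_jA|$. If $V_jA\in L^2$, they converge in $L^2$ by dominated convergence. Conversely, if they converge in $L^2$, the two limits agree almost everywhere, so $V_jA\in L^2$.

Start from $A=1$ and repeat this step. All derivatives of order at most $\kappa$ exist if and only if all monomials in $V_1,\dots,V_d$ of degree $m\le\kappa$ lie in $L^2$. The squared norm of such a monomial is a finite positive constant times $\int u^mG(\dd u)$. Since $u^m\le1+u^\kappa$, the claim follows. \qed
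\end{pf}

\subsection{The Hybrid Cauchy-Mat\'ern Class}
\label{sec:cm}

From now on $\alpha_i,\nu_i,\omega_i,\xi_i$, for $i=1,2$, are arbitrary positive numbers, and $b_i=1/(4\xi_i\alpha_i^2)$. The next two propositions form the main result of ARP.

\begin{proposition}
\label{valid}
Let $\CM=\omega_1C+\omega_2M$, where
\begin{align}
C(h)&=\frac{\gamma\big(\nu_1/2,(h^2+\alpha_1)\xi_1\big)}{\Gamma(\nu_1/2)}\,\varphi_{\mathcal C}(h;\alpha_1,\nu_1),\label{defC}\\
M(h)&=\varphi_{\mathcal M}(h;\alpha_2,\nu_2)-\frac1{\Gamma(\nu_2)}\,\Gamma\Big(\nu_2;b_2;\frac{h^2}{4\alpha_2^2}\Big).\label{defM}
\end{align}
Then $\CM$ is positive definite in $\R^d$ for every $d$.
\end{proposition}

\begin{pf}
In (\ref{defC}), rescale the variable of integration of $\gamma$ by the factor $1+h^2/\alpha_1$. By (\ref{matern}), the two terms of (\ref{defM}) integrate the same function, over $(0,\infty)$ and over $(b_2,\infty)$. Therefore
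\begin{align}
C(h)&=\int_0^{\alpha_1\xi_1}e^{-uh^2}\;\frac{t^{\nu_1/2-1}e^{-t}}{\Gamma(\nu_1/2)}\,\dd t,
& u&=\frac t{\alpha_1}<\xi_1,\label{intC}\\
M(h)&=\int_0^{b_2}e^{-uh^2}\;\frac{t^{\nu_2-1}e^{-t}}{\Gamma(\nu_2)}\,\dd t,
& u&=\frac1{4\alpha_2^2t}>\xi_2.\label{intM}
\end{align}
Let $G_C$ and $G_M$ be the images of these two truncated gamma laws under $t\mapsto u$. Each has mass at most $1$, so Lemma \ref{wave} applies with $G=\omega_1G_C+\omega_2G_M$. \qed
\end{pf}

The same two integrals display the local and the global behaviour.

\begin{proposition}
\label{props}
A Gaussian field with covariance $\CM$ is $\kappa$-times mean square differentiable if and only if $\kappa<\nu_2$. Moreover,
\[
\lim_{h\to\infty}h^{\nu_1}\CM(h)=\omega_1\alpha_1^{\nu_1/2},
\]
so the Hurst parameter depends on $\nu_1$ alone.
\end{proposition}

\begin{pf}
The measure $G_C$ has bounded support, so all its moments are finite. The $\kappa$th moment of $G_M$ is a positive multiple of $\int_0^{b_2}t^{\nu_2-\kappa-1}e^{-t}\dd t$, which is finite exactly when $\kappa<\nu_2$. Lemma \ref{wave} gives the first claim.

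For the second, (\ref{intM}) shows that $0\le M(h)\le e^{-\xi_2h^2}$. The fraction in (\ref{defC}) tends to $1$, so $h^{\nu_1}C(h)\to\alpha_1^{\nu_1/2}$. \qed
\end{pf}

\begin{remark}
The original proof is already brief, because it quotes or outlines several steps. Three of them are no longer needed.
\begin{enumerate}
\item ARP introduce an inverse gamma mixing density and evaluate its truncated transform by Equation (10) of \citet{aep}. Formula (\ref{intM}) uses only $\int_0^\infty-\int_{b_2}^\infty=\int_0^{b_2}$.
\item ARP use two equivalences for smoothness. The first, between differentiability of the field and existence of $\varphi^{(2\kappa)}(0)$, is quoted from \citet{stein}. The second, between that derivative and the moment condition, is left to inspection and dominated convergence. Its necessity half requires a further argument, since the moment cannot be assumed finite there. Here one first order step, multiplication by $\ii V_j$, replaces both equivalences in both directions.
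\item ARP bound $M$ by the Mat\'ern function and rely on the decay of $K_\nu$. The bound $e^{-\xi_2h^2}$ is immediate, and is stronger at large distances.
\end{enumerate}
\end{remark}

\subsection{The Hybrid Hole-Effect-Mat\'ern Class}

For $\tau,\eta>0$, the second model of ARP can be written as
\[
\HM(h)=\omega_1\big[\tau L(\sqrt\eta\,h)-L(h)\big]+\omega_2M(h),
\qquad
L(h)=\frac1{\Gamma(\nu_1)}\,\Gamma\Big(\nu_1;b_1;\frac{h^2}{4\alpha_1^2}\Big).
\]
By definition, $L(h)=\int e^{-uh^2}G_L(\dd u)$, where $G_L$ is the image of the measure $t^{\nu_1-1}e^{-t}\dd t/\Gamma(\nu_1)$ on $(b_1,\infty)$ under $u=1/(4\alpha_1^2t)$. In particular, $G_L$ is carried by $(0,\xi_1)$. We shall use the finite positive constants
\begin{align*}
m_L&=\int u^{-d/2}G_L(\dd u)=(2\alpha_1)^d\,\frac{\Gamma(\nu_1+d/2;b_1;0)}{\Gamma(\nu_1)},\\
m_M&=\int u^{-d/2}G_M(\dd u)=(2\alpha_2)^d\,\frac{\gamma(\nu_2+d/2,b_2)}{\Gamma(\nu_2)}.
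\end{align*}

Proposition 3.3 of ARP asserts that $\HM$ is valid in $\R^d$ if and only if $1<\eta<\tau^{2/d}$. Their proof, based on \citet{posa}, addresses sufficiency. Necessity fails, because the term $\omega_2M$ can compensate for an invalid first term (Example \ref{ex1}). Part (a) below contains their sufficient condition, and parts (b) and (c) are correct converses.

\begin{proposition}
\label{hole}
Fix the dimension $d$.
\begin{enumerate}
\item[(a)] If $1\le\eta\le\tau^{2/d}$, then $\HM$ is positive definite in $\R^d$.
\item[(b)] If $\HM$ is positive definite in $\R^d$ for all $\omega_1,\omega_2>0$, the other parameters being fixed, then $1\le\eta\le\tau^{2/d}$.
\item[(c)] If $\eta\ge1$ and $\xi_1\le\xi_2$, then $\HM$ is positive definite in $\R^d$ if and only if
\begin{equation}
\label{exact}
\omega_1\big(1-\tau\eta^{-d/2}\big)m_L\le\omega_2m_M.
\end{equation}
\end{enumerate}
\end{proposition}

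Parts (a) and (b) follow the known comparison of spectral densities for a difference of two rescaled models; see \citet{cma} and Proposition 3.1 and Corollary 3.1 of \citet{ae}. We have not seen part (c) elsewhere.

\begin{pf}
For $r\ge0$, let $f_L(r)=\int u^{-d/2}e^{-r/u}G_L(\dd u)$, and define $f_M$ likewise. These functions are positive, continuous and decreasing, with values $m_L$ and $m_M$ at $0$. Put $\rho=\tau\eta^{-d/2}$ and
\[
f(r)=\omega_1\big[\rho f_L(r/\eta)-f_L(r)\big]+\omega_2f_M(r).
\]
The Gaussian characteristic function and Fubini's theorem give the absolutely convergent integral
\[
\HM(\|\bs\|)=(4\pi)^{-d/2}\int_{\R^d}e^{\ii\mathbf v^\top\bs}f(\|\mathbf v\|^2/4)\,\dd\mathbf v .
\]
Bochner's theorem states that a continuous function on $\R^d$ is positive definite exactly when it is the Fourier transform of a finite positive measure. By uniqueness of Fourier transforms and continuity of $f$, the model is therefore valid if and only if $f\ge0$.

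(a) When $\eta\ge1$ we have $f_L(r/\eta)\ge f_L(r)$, so
\begin{equation}
\label{fbound}
f(r)\ge\omega_1(\rho-1)f_L(r)+\omega_2f_M(r).
\end{equation}
The right side is positive if $\rho\ge1$, that is, if $\eta\le\tau^{2/d}$.

(b) Letting $\omega_2\to0$ gives $\rho f_L(r/\eta)\ge f_L(r)$ for all $r$. At $r=0$ this says $\rho\ge1$. If $\eta<1$, then $f_L(r/\eta)\le e^{-(1/\eta-1)r/\xi_1}f_L(r)$, which is a contradiction for large $r$.

(c) Since $G_L$ is carried by $(0,\xi_1)$ and $G_M$ by $(\xi_2,\infty)$,
\[
f_L(r)/m_L\le e^{-r/\xi_1}\le e^{-r/\xi_2}\le f_M(r)/m_M .
\]
With (\ref{fbound}), this gives $f(r)\ge f(0)f_L(r)/m_L$. Hence $f\ge0$ if and only if $f(0)\ge0$, which is (\ref{exact}). \qed
\end{pf}

It remains to recover the smoothness and the lower bound in Proposition 3.4 of ARP.

\begin{proposition}
\label{holeprops}
Suppose that $\HM$ is valid in $\R^d$. A Gaussian field $Z$ with this covariance is $\kappa$-times mean square differentiable if and only if $\kappa<\nu_2$. If $\eta>1$, then
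\begin{equation}
\label{lower}
\HM(h)\ge\omega_1(\tau\eta)^{-1/(\eta-1)}\,\frac{1-\eta}{\eta}\,\Big(1-\frac{\gamma(\nu_1,b_1)}{\Gamma(\nu_1)}\Big),\qquad h\ge0 .
\end{equation}
\end{proposition}

\begin{pf}
Let $Z'$ be an independent centered Gaussian field with covariance $\omega_1L$. By Lemma \ref{wave} it has mean square derivatives of all orders, so $Z$ and $Z+Z'$ have the same order of differentiability. The sum has covariance $\omega_1\tau L(\sqrt\eta\,h)+\omega_2M(h)$. Its mixing measure is $\omega_2G_M$ plus a finite positive measure of bounded support, and we conclude as in Proposition \ref{props}.

For $\eta>1$, the convex function $y\mapsto\tau y^\eta-y$ on $[0,\infty)$ is smallest at $y_0=(\tau\eta)^{-1/(\eta-1)}$, where it equals $y_0(1-\eta)/\eta$. Take $y=e^{-uh^2}$ and integrate against $G_L$, whose mass is $1-\gamma(\nu_1,b_1)/\Gamma(\nu_1)$. Since $M\ge0$, this proves (\ref{lower}). \qed
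\end{pf}

The minimization just used is that of ARP. Their bound is printed with $\alpha_1/\xi_1$ in place of $b_1=1/(4\xi_1\alpha_1^2)$, and Example \ref{ex2} shows that the change is needed.

\section{Explicit Examples}
\label{sec:ex}

Both examples are in dimension $d=1$ and can be checked by hand.

\begin{example}[Validity beyond the sufficient condition]
\label{ex1}
Consider the parsimonious model, with $\omega_i=\omega$, $\alpha_i=\alpha$, $\xi_i=\xi$ and $\nu_i=1/2$, and write $b=1/(4\xi\alpha^2)$. Then $m_L=2\alpha e^{-b}/\sqrt\pi$ and $m_M=2\alpha(1-e^{-b})/\sqrt\pi$. For $\eta\ge1$, condition (\ref{exact}) becomes
\[
\tau\ge(2-e^{b})\sqrt\eta .
\]
With $\alpha=1/8$, $\xi=16$ and $\tau=2$ we have $b=1$, so every $\eta\ge1$ is admissible. The condition $\eta<\tau^{2/d}$ would exclude all $\eta\ge4$.
\end{example}

\begin{example}[The constant in the lower bound]
\label{ex2}
Take $\omega_1=1$, $\nu_1=1/2$, $\tau=3$ and $\eta=4$, so that $1<\eta<\tau^2$. Let $\alpha_1\to\infty$ with the other parameters fixed. Then $b_1\to0$, so for $x>0$ we have $L(\alpha_1x)\to\varphi_{\mathcal M}(x;1,1/2)=e^{-x}$, while $M(\alpha_1x)\to0$. Hence
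\[
\HM(\alpha_1\log6)\longrightarrow\frac3{36}-\frac16=-\frac1{12}.
\]
If $b_1$ is replaced by $\alpha_1/\xi_1$, the right side of (\ref{lower}) tends to $0$. That version of the bound therefore fails for large $\alpha_1$.
\end{example}

\section{Conclusions and Perspectives}
\label{sec:end}

The properties of the hybrid Cauchy-Mat\'ern class can be read from the truncated gamma integrals (\ref{intC}) and (\ref{intM}). Positivity of the weights gives validity, integrability of $t^{\nu_2-\kappa-1}$ at the origin gives smoothness, and the truncation removes the Mat\'ern component from the tail.

For the Hole-Effect-Mat\'ern class, validity reduces to the single inequality (\ref{exact}) when $\eta\ge1$ and $\xi_1\le\xi_2$. Outside that range the condition $f\ge0$ is still necessary and sufficient, but we have not reduced it to a closed form. Doing so would be of most interest for overlapping mixtures, where $\xi_1>\xi_2$.

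\end{document}
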